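# $k$-Pareto Optimality-Based Sorting for Every Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting a bounded set of best items from a partially ordered collection is a basic step in recommendation and in multi-objective optimization. Ruppert, Aleksandrova and Engel asked for such a set with the largest measure of incomparable pairs. They proved that sorting by $k$-Pareto optimality finds one when the budget equals the measure of a sublevel set of this score.

In this paper, we treat every budget. For a transitive relation and any finite measure, one pass through the sorted list is optimal up to a single indivisible item. Fixing $r$ items in advance secures a fraction $(r/(r+1))^2$ of the maximum. For integer weights at most $W$, where $W\ge2$, an exact optimum is a prefix of the list with at most $2W-3$ exceptions. Both constants are sharp, and the resulting algorithms are complemented by hardness results. We also extend the original theorem to arbitrary relations.

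## 1 Introduction

A system that presents a shortlist should never show an item while hiding a strictly better one. Subject to this rule and to a budget, it should leave the user as much freedom as possible. Ruppert, Aleksandrova and Engel [1] formalized this task as the *maximum choice problem*.

Their main theorem concerns the set $T_k$ of items whose strictly better alternatives have measure at most $k$. If $T_k$ respects the above rule and has finite measure, then it is the largest optimal solution for the budget $\mu(T_k)$. Their supplement also announces, without proof, that ties may be split, which covers finite partial orders with equal weights.

In applications, however, the budget is given in advance and the items have different weights. The budget then usually falls inside an item of the sorted list, and an example in [1] shows that the optimum need not be a prefix. We know of no earlier guarantee for such budgets.

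We make four contributions:

1. We prove that, for transitive relations and every budget, sorting is optimal up to one indivisible item. With $r$ items fixed in advance, it attains the ratio $(r/(r+1))^2$, see Section 3.
2. We describe exact optima for integer weights at most $W$ by a prefix and at most $2W-3$ exceptions, see Section 3.
3. We remove the hypothesis on the relation from the theorem of [1], and we show that the two constants above are sharp, see Section 4.
4. We derive an approximation scheme and an exact algorithm, and we show that their exponents must grow unless $\mathrm{FPT}=\mathrm{W}[1]$, see Section 5.

## 2 Sorting with an Arbitrary Budget

### 2.1 Definitions

We use the setting of [1]. Let $(X,\Sigma,\mu)$ be a $\sigma$-finite measure space, and let $R\in\Sigma\otimes\Sigma$ be a relation. We write $x\prec y$ if $xRy$ and not $yRx$, so $\prec$ is asymmetric. Put
$$D(x)=\{y: y\prec x\},\qquad \operatorname{po}(x)=\mu(D(x)),\qquad T_k=\{x:\operatorname{po}(x)\le k\}.$$
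The measurable function $\operatorname{po}$ is the *$k$-Pareto optimality*.

**Definition 1.** A *selection* is a measurable set $S$ with $D(x)\subseteq S$ for all $x\in S$. The *choice* of a measurable set $A$ is
$$\operatorname{cho}(A)=(\mu\times\mu)\{(x,y)\in A^2: x\not\prec y,\ y\not\prec x\}.$$

Selections are closed under countable unions and intersections. Choice is monotone under inclusion. On a selection $S$ we have $\operatorname{po}\le\mu(S)$.

**Maximum Choice Problem.** Given a budget $0\le m<\infty$, call a selection $S$ *feasible* if $\mu(S)\le m$. Find an *optimal* selection, that is, a feasible one of greatest choice.

When $X$ is finite, we assume that all weights $w(x)=\mu(\{x\})$ are positive.

### 2.2 Prefixes, Blocks and the Scan

In this subsection, $\prec$ is transitive and $\mu(T_m)<\infty$. This covers every preorder on a space of finite measure.

By transitivity, each $T_k$ is a selection. Every feasible selection lies in $T_m$, so we replace $X$ by $T_m$, which leaves $\operatorname{po}$ unchanged. We identify sets that differ by a null set. Since $\mu$ is now finite, every family of selections has an essential union and an essential intersection. Both are attained by countable subfamilies, so both are selections.

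**Definition 2.** A *sorting* is a maximal chain of selections that contains every $T_k$. Its members are *prefixes*. A *block* is the difference of two consecutive prefixes.

Sortings exist by Zorn's lemma. By maximality, a sorting contains $\emptyset$ and $X$ and is closed under essential unions and intersections. Its blocks are disjoint and have positive measure, so there are countably many of them.

For finite $X$, the relation $x\prec y$ implies $\operatorname{po}(x)<\operatorname{po}(y)$. A sorting is then a list of the items by nondecreasing $\operatorname{po}$, with ties in any order, and the blocks are the single items.

In general, blocks and prefixes have the following two properties.

**(P1)** *Every selection $S$ either contains or misses each block $P'\setminus P$.* Otherwise $P\cup(S\cap P')$ could be inserted into the chain.

**(P2)** *For each prefix $P$ there is a finite $k\ge0$ with $\operatorname{po}\le k$ on $P$ and $\operatorname{po}\ge k$ off $P$. If a block $Z$ directly follows $P$, then $\operatorname{po}$ is constant on $Z$, and this constant can serve as $k$.*

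For the first claim, let $k$ be the essential supremum of $\operatorname{po}$ on $P$, or $0$ if $P$ is null. For $t<k$ we have $P\not\subseteq T_t$, so $T_t\subseteq P$. For the second, applying (P1) to the sets $T_t$ shows that $\operatorname{po}$ equals some constant $k$ on $Z$. Comparability in the chain then gives $T_t\subseteq P\subseteq T_k$ for $t<k$.

We now define the *scan* from a feasible selection $F$. For finite $X$, it starts with $F$, reads the list once, and adds each item that fits in the budget and whose predecessors are all present. The general definition is as follows.

**Definition 3.** Let $U_0=X$. At stage $\alpha$, let $P_\alpha$ be the largest prefix for which
$$G_\alpha=F\cup(U_\alpha\cap P_\alpha)$$
is feasible. If $P_\alpha=X$ or $\mu(G_\alpha)=m$, stop and output $G_\alpha$. Otherwise, *reject* the block $Z_\alpha$ that directly follows $P_\alpha$, and let $U_{\alpha+1}$ be the largest selection contained in $U_\alpha\setminus Z_\alpha$. At a limit ordinal, intersect the earlier sets $U_\alpha$.

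Let us check that the scan is well defined. The prefix $P_\alpha$ exists by continuity of measure. Suppose that the scan does not stop at $\alpha$, and let $P'$ be the intersection of all strictly larger prefixes. Continuity gives
$$\mu(F\cup(U_\alpha\cap P'))\ge m>\mu(G_\alpha).$$
Hence $Z_\alpha=P'\setminus P_\alpha$ is a block that meets $U_\alpha\setminus F$. By (P1) and the maximality of $P_\alpha$,
$$Z_\alpha\subseteq U_\alpha\setminus G_\alpha,\qquad \mu(G_\alpha)+\mu(Z_\alpha)>m. \tag{1}$$
In particular, no block is rejected twice, so the scan stops at a countable stage.

We also have
$$G_\alpha\subseteq G_\beta\subseteq U_\beta\qquad\text{for }\alpha\le\beta. \tag{2}$$
This follows by induction on $\beta$. Each earlier $G_\gamma$ is a selection inside $U_\gamma\setminus Z_\gamma$, so $G_\alpha\subseteq U_\beta\subseteq U_\alpha$ for $\alpha<\beta$. Thus $F\cup(U_\beta\cap P_\alpha)=G_\alpha$ is feasible. This gives $P_\alpha\subseteq P_\beta$, and hence (2).

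Finally, we need a way to describe how a selection departs from a prefix.

**Definition 4.** Let $X$ be finite. The *exceptions* of a selection $S$ to a prefix $P$ are the $\prec$-minimal elements of $P\setminus S$ and the $\prec$-maximal elements of $S\setminus P$.

If $B$ and $A$ are these two sets, respectively, then
$$S=(P\setminus{\uparrow}B)\cup{\downarrow}A, \tag{3}$$
where ${\uparrow}B$ is $B$ together with its successors and ${\downarrow}A$ is $A$ together with its predecessors. Thus a prefix and the exceptions to it determine $S$.

### 2.3 Example

Take items $o,e$ of weight 1 and $u,v$ of weight 2, with $o\prec u$ and $o\prec v$. The nonempty sets $T_k$ have measures 2 and 6, so the theorem of [1] does not apply to $m=5$.

For this budget, the scan of the list $(o,e,u,v)$ from $\emptyset$ rejects $v$. It outputs $\{o,e,u\}$, whose choice is 12. The optimum is $S=\{o,u,v\}$, whose choice is 17. Deleting the rejected item from $S$ lowers its choice to 5, which is less than 12. Moreover, $S$ has just one exception to the prefix $X$, namely $e$.

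## 3 The Maximum Choice Theorem for Every Budget

**Theorem 1.** *Let $\prec$ be transitive, let $m$ be any budget with $\mu(T_m)<\infty$, and fix a sorting.*

**(a)** *Let $G$ be the output of the scan from $\emptyset$. For every feasible $S$, either $\operatorname{cho}(G)\ge\operatorname{cho}(S)$, or*
$$\operatorname{cho}(G)\ge\operatorname{cho}(S\setminus Z)$$
*for a single rejected block $Z\subseteq S$.*

**(b)** *For every feasible $S$ and integer $r\ge1$, there are at most $r$ blocks of $S$ such that the scan from the smallest selection containing them has an output $G$ with*
$$\operatorname{cho}(G)\ge\Big(\frac r{r+1}\Big)^2\operatorname{cho}(S).$$

**(c)** *Let $X$ be finite, with weights in $\{1,\dots,W\}$ and $W\ge2$. Then some optimal selection has at most $2W-3$ exceptions to some prefix. Every optimal selection has this property when ties in the sorting are broken in its favor.*

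If $m$ is the measure of a prefix, such as $T_k$, then nothing is rejected and (a) gives exact optimality. The same holds for every $m$ when there are no blocks.

The proof proceeds through four lemmas. Its starting point is the following identity from [1], which holds for any relation.

**Integral Formula.** *For a selection $S$ of finite measure,*
$$\operatorname{cho}(S)=\mu(S)^2-2\int_S\operatorname{po}\,d\mu. \tag{4}$$

*Proof.* By Tonelli's theorem, the pairs $(x,y)\in S^2$ with $y\prec x$ have measure $\int_S\operatorname{po}\,d\mu$. The reversed pairs form a disjoint set of the same measure. ∎

Write $J_k(A)=\int_A(\operatorname{po}-k)\,d\mu$. Completing the square in (4) gives
$$\operatorname{cho}(S)=(\mu(S)-k)^2-k^2-2J_k(S). \tag{5}$$

**Lemma 1.** *For any relation, let $S,G$ be selections with $\mu(S)\le\mu(G)<\infty$. Suppose that $J_k(G\setminus S)\le0\le J_k(S\setminus G)$ for some real $k$. Then*
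$$\operatorname{cho}(G)-\operatorname{cho}(S)\ge2J_k(S\setminus G)\ge0.$$

*Proof.* If $S\setminus G$ is null, use monotonicity. Otherwise some $x\in S\setminus G$ has $\operatorname{po}(x)\ge k$, and so $k\le\mu(S)\le\mu(G)$. By (5), the difference of choices is at least
$$2J_k(S)-2J_k(G)=2J_k(S\setminus G)-2J_k(G\setminus S).\qquad∎$$

The scan may leave part of the budget unused, and then Lemma 1 does not apply directly. We will apply it after setting the measure of one block to zero. This changes the scores, but the next lemma shows that no score crosses the relevant threshold. For the rest of this section, we assume the hypotheses of Theorem 1.

**Lemma 2.** *Let $\operatorname{po}=k$ everywhere on a measurable set $Z$. Then $\operatorname{cho}(Z)=\mu(Z)^2$, and*
$$\operatorname{po}(x)\ge k\quad\Longrightarrow\quad\mu(D(x)\setminus Z)\ge k.$$

*Proof.* Fix $z\in Z$ and put $E=D(z)\cap Z$. For $y\in E$, the sets $D(y)\subseteq D(z)$ have the same finite measure, so $\mu(D(y)\cap E)=\mu(E)$. The relation $\prec$ therefore has measure $\mu(E)^2$ in $E^2$. By asymmetry, this measure is at most $\mu(E)^2/2$. Hence $\mu(E)=0$.

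This proves the first claim and shows that $\mu(D(z)\setminus Z)=k$ for all $z\in Z$. For the second claim, there is nothing to prove if $D(x)$ is disjoint from $Z$. If $z\in D(x)\cap Z$, then $D(x)\setminus Z\supseteq D(z)\setminus Z$. ∎

**Lemma 3.** *Let $G$ be the output of the scan from $F$, and let $S\supseteq F$ be feasible. Then either $\operatorname{cho}(G)\ge\operatorname{cho}(S)$, or $\operatorname{cho}(G)\ge\operatorname{cho}(S\setminus Z)$ for a rejected block $Z\subseteq S\setminus F$.*

The model for this lemma is Dantzig's greedy rule for the knapsack problem [2], which loses at most the profit of one item. The analogy with that rule was noted in [1]. Here the objective is not additive, and $S\setminus Z$ need not be a selection.

*Proof.* Let $\alpha$ be the first stage that rejects a block of $S$, or the final stage if there is none. By (P1), $S$ misses all blocks rejected earlier, so induction gives $S\subseteq U_\alpha$. Together with $F\subseteq S$, this yields
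$$G_\alpha\setminus S\subseteq P_\alpha,\qquad S\setminus G_\alpha\subseteq X\setminus P_\alpha. \tag{6}$$

Suppose first that $\alpha$ is final. If $P_\alpha=X$, then $S\subseteq G$. If $\mu(G)=m$, then (6) and (P2) allow us to apply Lemma 1. In both cases $\operatorname{cho}(G)\ge\operatorname{cho}(S)$.

Otherwise, let $Z=Z_\alpha$, which lies in $S\setminus F$ by (1). After deleting a null set from $Z$, we may assume that $\operatorname{po}$ equals a constant $k$ everywhere on it. Define $\mu'(A)=\mu(A\setminus Z)$, and use primes for quantities computed with $\mu'$. The sets $S$ and $G_\alpha$ remain selections.

By (6) and (P2), we have $\operatorname{po}'\le\operatorname{po}\le k$ on $G_\alpha\setminus S$. By (6), (P2) and Lemma 2, we have $\operatorname{po}'\ge k$ on $S\setminus G_\alpha$. Finally, (1) gives
$$\mu'(S)\le m-\mu(Z)<\mu(G_\alpha)=\mu'(G_\alpha).$$
Lemma 1 for the measure $\mu'$, followed by (2), now gives
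$$\operatorname{cho}(S\setminus Z)=\operatorname{cho}'(S)\le\operatorname{cho}'(G_\alpha)=\operatorname{cho}(G_\alpha)\le\operatorname{cho}(G).\qquad∎$$

Part (b) uses partial enumeration, which Sahni [3] introduced for the knapsack problem. Gourvès, Monnot and Tlilane [4] give an approximation scheme for maximizing the *weight* of a feasible selection. That does not control choice, because the two terms in (4) can nearly cancel. We instead rank the blocks of $S$ by the loss
$$\Delta(Z)=\operatorname{cho}(S)-\operatorname{cho}(S\setminus Z).$$

**Lemma 4.** *Any distinct blocks $Z_0,\dots,Z_r\subseteq S$ satisfy*
$$\min_i\Delta(Z_i)\le\frac{2r+1}{(r+1)^2}\operatorname{cho}(S).$$

*Proof.* Let $c_{ij}$ be the measure of the pairs in $Z_i\times Z_j$ that count toward choice, and let $C=\sum_{i\ne j}c_{ij}$. Lemma 2 gives $c_{ii}=\mu(Z_i)^2$. Hence $c_{ij}\le\mu(Z_i)\mu(Z_j)\le(c_{ii}+c_{jj})/2$, and
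$$C\le r\sum_ic_{ii}\le r(\operatorname{cho}(S)-C).$$
Thus $C\le\frac r{r+1}\operatorname{cho}(S)$.

In $\sum_i\Delta(Z_i)$, a pair is counted twice if its ends lie in two different blocks $Z_i$, and at most once otherwise. Therefore
$$\sum_i\Delta(Z_i)\le\operatorname{cho}(S)+C\le\frac{2r+1}{r+1}\operatorname{cho}(S).$$
Divide by $r+1$. ∎

*Proof of Theorem 1(a) and (b).* Part (a) is Lemma 3 with $F=\emptyset$.

For (b), choose the $r$ blocks of $S$ with the largest losses, or all its blocks if there are fewer than $r$. This is possible because the losses sum to at most $2\operatorname{cho}(S)<\infty$. The smallest selection $F$ containing these blocks lies in $S$, so it is feasible.

If the scan from $F$ gives $\operatorname{cho}(G)<\operatorname{cho}(S)$, then Lemma 3 provides a further block $Z$ of $S$ with $\operatorname{cho}(G)\ge\operatorname{cho}(S)-\Delta(Z)$. Its loss is at most that of each chosen block. By Lemma 4,
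$$\operatorname{cho}(G)\ge\Big(1-\frac{2r+1}{(r+1)^2}\Big)\operatorname{cho}(S)=\Big(\frac r{r+1}\Big)^2\operatorname{cho}(S).\qquad∎$$

Part (c) is related to proximity for the knapsack problem, where some optimum differs from the greedy prefix in at most $2W$ items [5]. Under precedence constraints, one item can bring arbitrarily many predecessors with it. We therefore count only exceptions and let the prefix vary. The running-sum argument below is a variant of a classical one for linear Diophantine equations, see Lambert [6].

*Proof of Theorem 1(c).* Among the optimal selections, choose $S$ minimizing $\sum_{x\in S}w(x)\operatorname{pos}(x)$, where $\operatorname{pos}$ is the position in the list. Let $b_1,b_2,\dots$ be the minimal elements of $X\setminus S$, from earliest to latest. Let $a_1,a_2,\dots$ be the maximal elements of $S$, from latest to earliest. The exceptions to a prefix $P$ are exactly the $b_i$ inside $P$ and the $a_j$ outside $P$.

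An *exchange* consists of nonempty sets $B'\subseteq\{b_i\}$ and $A'\subseteq\{a_j\}$ of equal weight, with all of $B'$ listed before all of $A'$. Given an exchange, $(S\setminus A')\cup B'$ is a selection, because no $a\in A'$ and $b\in B'$ satisfy $a\prec b$. It has the same measure as $S$, at least the same choice by (4), and a smaller position sum. Hence no exchange exists.

The same conclusion holds for an arbitrary optimal $S$ if ties are broken in its favor. In that case $\operatorname{po}(b)<\operatorname{po}(a)$ for all $b\in B'$ and $a\in A'$, so an exchange would strictly increase choice.

Suppose that $S$ has at least $2W-2$ exceptions to every prefix. The prefixes $X$ and $\emptyset$ show that both sequences have at least $2W-2$ terms. Moreover,
$$i,j\ge1,\quad i+j\le2W-1\quad\Longrightarrow\quad b_i\text{ is listed before }a_j. \tag{7}$$
Indeed, the prefix ending just before $b_i$ contains $i-1$ of the $b$'s, so it omits at least $2W-1-i\ge j$ of the $a$'s. In particular, $b_1$ comes before $a_1$. As there is no exchange, $w(b_1)\ne w(a_1)$.

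We build a running sum from $s_0=0$. Each step adds the weight of the next unused $b$ or subtracts the weight of the next unused $a$. The first step uses the lighter of $b_1,a_1$. Afterwards we add when the sum is negative and subtract when it is positive. We stop as soon as a value repeats, which includes a return to zero.

The first step gives $0<|s_1|\le W-1$, and all later values satisfy $|s_t|\le W-1$. The first two steps use different sequences, so $2W-1$ steps require at most $2W-2$ terms of either. Only $2W-1$ values are available, so a value repeats within $2W-1$ steps.

Between the two occurrences of this value, the added items and the subtracted items have equal positive weight. If $i$ of the $b$'s and $j$ of the $a$'s have been used in total, then $i+j\le2W-1$. By (7), all the used $b$'s come before all the used $a$'s. We have found an exchange, which is a contradiction. ∎

For the coordinatewise order on $\mathbb R^d$, the half-spaces $\{x_i\le t\}$ are selections. By (P1), every block is then a point mass, so the loss in (a) is that of a single point.

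Some finiteness assumption is needed in Theorem 1. Take Lebesgue measure on $[0,\infty)^2$ and $m>0$. For each $k>0$, some selection $\{x_1x_2\le k\}\cap[0,L]^2$ has measure $m$ and choice at least $m^2-2km$. Since $\operatorname{po}>0$ almost everywhere, (4) shows that the supremum $m^2$ is not attained.

## 4 Further Theoretical Explorations

### 4.1 Arbitrary Relations

Without transitivity, $T_k$ need not be a selection, and the theorem of [1] may not apply. There is a canonical replacement for $T_k$. The construction is parametric minimization, familiar from Sidney's decomposition in scheduling [7] and from size-constrained submodular minimization [8]. Lemma 1 extends its optimality from selections of equal measure to all selections within the budget.

**Theorem 2.** *Let $R$ be any measurable relation, and let $0\le k<\infty$ satisfy $\mu(T_k)<\infty$. Among the selections minimizing $J_k$, there is a largest one $\widehat T_k$, up to null sets.*

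*If $\mu(\widehat T_k)<\infty$, then $\widehat T_k$ is optimal for the budget $\mu(\widehat T_k)$, and it contains almost everywhere every optimal selection for that budget. If $T_k$ is a selection, then $\widehat T_k=T_k$.*

*Proof.* The function $\operatorname{po}-k$ is bounded below by the integrable function $-k1_{T_k}$. Hence $J_k$ has a finite infimum $j$ over selections. By Fatou's lemma, $J_k$ is lower semicontinuous along monotone sequences of sets.

On selections, the nonnegative function $e=J_k-j$ satisfies
$$e(S\cap S')+e(S\cup S')=e(S)+e(S').$$
Choose selections with $e(S_i)\le2^{-i}$. Then $e(\bigcap_{i\ge n}S_i)\le2^{1-n}$, so $\bigcup_n\bigcap_{i\ge n}S_i$ is a minimizer. In the same way, countable unions of minimizers are minimizers. By $\sigma$-finiteness, the essential union of all minimizers is such a union. Call it $G=\widehat T_k$.

Let $S$ be a selection with $\mu(S)\le\mu(G)<\infty$. Comparing $G$ with $G\cap S$ gives $J_k(G\setminus S)\le0$. Comparing it with $G\cup S$ gives $J_k(S\setminus G)\ge0$. Since $G$ is the largest minimizer, the latter inequality is strict unless $S\setminus G$ is null. Lemma 1 now proves both optimality and containment.

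Finally, $T_k$ is the largest minimizer of $J_k$ among all measurable sets, which gives the last claim. ∎

Theorem 2 contains the main theorem of [1] and applies in further cases. For example, take unit weights and only the relations $a\prec c$, $b\prec c$, $c\prec d$ and $a\prec e$. Then $T_1=\{a,b,d,e\}$ is not a selection, while $\widehat T_1=\{a,b,e\}$ is optimal for $m=3$.

Our proof also avoids inequality (5) of [1], which can fail when $\mu(T_k)<2k$. In the notation used there, this happens for $A=\emptyset$ and the usual order on $[0,1]$.

### 4.2 Sharpness of the Constants

**Proposition 1.** *For every $r\ge1$, the ratio in Theorem 1(b) is best possible, however ties are broken.*

*Proof.* Take items $o,e$ of weight $\delta\in(0,1)$ and $u_0,\dots,u_r$ of weight 1. The only relations are $o\prec u_i$. Let $m=r+1+\delta$. The selection $\{o,u_0,\dots,u_r\}$ is feasible and has choice at least $(r+1)^2$.

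A scan started from at most $r$ items and their predecessors reads $o$ and $e$ first, and both fit. Its output therefore contains at most $r$ of the $u_i$ and has choice at most $(r+2\delta)^2$. Let $\delta\to0$. ∎

**Proposition 2.** *For every $W\ge2$, there is an instance of Theorem 1(c) in which every optimal selection has at least $2W-3$ exceptions to every prefix of every sorting.*

*Proof.* Put $d=2W-3$ and $n_j=j(j+1)/2$. Take items $a_1,\dots,a_d$ of weight $W-1$. All other items have weight $W$. They are a chain $c_1\prec\dots\prec c_{n_d}$, items $b_2,\dots,b_d$, and $M+1$ isolated items. Set
$$D(a_j)=\{c_1,\dots,c_{n_j}\},\qquad D(b_j)=\{a_1,\dots,a_{j-1}\}\cup\{c_1,\dots,c_{n_{j-1}}\}.$$
This relation is transitive, and $0<\operatorname{po}(b_j)<\operatorname{po}(a_j)$ for $j\ge2$.

The number $K=\sum_xw(x)\operatorname{po}(x)$ does not depend on $M$, so we may take $M>K$. Let $m$ be the weight of the selection consisting of all $a$'s, all $c$'s and $M$ isolated items. Its choice is at least $m^2-2K>(m-1)^2$. Hence every optimal $S$ has weight exactly $m$.

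Counting modulo $W$ shows that the number of $a$'s missing from $S$ is a multiple of $W$. If it is positive, then $S$ contains at most $W-3$ of the $a$'s, and hence at most $W-3$ of the $b$'s. This gives
$$\mu(S)\le m-W(W-1)+(W-3)W+W<m,$$
which is impossible.

Thus $S$ contains all $a$'s, all $c$'s and exactly $M$ other items. By (4), these other items are isolated. Name the missing isolated item $b_1$.

For each $j=1,\dots,d$, the item $b_j$ is minimal outside $S$, the item $a_j$ is maximal in $S$, and $\operatorname{po}(b_j)<\operatorname{po}(a_j)$. Every prefix contains $b_j$ or omits $a_j$, which gives $d$ distinct exceptions. ∎

## 5 Further Algorithmic Explorations

### 5.1 Computation of Optimal and Nearly Optimal Selections

**Corollary 1.** *Consider a transitive relation on $n$ weighted items and any budget.*

1. *For fixed $r\ge1$, a feasible selection with at least $(r/(r+1))^2$ times the maximum choice can be found in $O(n^{r+2})$ arithmetic operations. In particular, the problem has a polynomial-time approximation scheme.*
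2. *For weights in $\{1,\dots,W\}$, where $W\ge2$, an optimal selection can be found in $O(Wn^{2W-1})$ arithmetic operations.*

*Proof.* Computing the scores and sorting takes $O(n^2)$ operations.

For the first claim, run the scan from every feasible set ${\downarrow}A$ with $|A|\le r$, and keep the best output. Each scan takes $O(n^2)$ operations.

For the second, enumerate the prefixes $P$ and the sets $E$ of at most $2W-3$ items. Form the selection (3) with $B=E\cap P$ and $A=E\setminus P$, and evaluate it by (4). Each candidate takes $O(Wn)$ operations. By Theorem 1(c), the best feasible candidate is optimal. ∎

### 5.2 Computational Hardness

Deciding whether a graph has a clique of size $q$ is NP-hard [9], and it is W[1]-hard with parameter $q$ [10]. Encoding this problem by vertex and edge items is standard for precedence-constrained knapsack problems [4, 11]. We adapt the encoding to choice.

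**Proposition 3.** *In the following statements, $f$ is any computable function.*

1. *The maximum choice problem is NP-hard for transitive relations with two polynomially bounded integer weights. It has no $(1-\varepsilon)$-approximation in time $\operatorname{poly}(n,1/\varepsilon)$ unless $\mathrm P=\mathrm{NP}$, and none in time $f(1/\varepsilon)n^{O(1)}$ unless $\mathrm{FPT}=\mathrm W[1]$.*
2. *For transitive relations with weights in $\{1,W\}$, it has no exact algorithm running in time $f(W)n^{O(1)}$ unless $\mathrm{FPT}=\mathrm W[1]$.*
3. *Without transitivity, it is NP-hard even for acyclic relations with unit weights.*

*Proof.* Take a graph with $N$ vertices, and let $2\le q\le N$. For the first two claims, add edges with only one endpoint until every vertex lies on exactly $N$ edges. Put $L=qN-\binom q2$. A set of $q$ vertices touches at least $L$ edges, with equality exactly when it is a clique.

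*Claim 1.* Give edges weight 1 and vertices weight $h=2N^2$. Let each edge precede its endpoints, and put $m=qh+L$.

A clique and the edges it touches form a feasible selection of choice at least $q^2h^2$. If there is no $q$-clique, every feasible selection has at most $q-1$ vertices, so its choice is at most
$$\big((q-1)h+N^2\big)^2=\Big(1-\frac1{2q}\Big)^2q^2h^2.$$
An approximation with $\varepsilon=1/(2q)$ distinguishes the two cases.

*Claim 2.* Put $W=q+1$ and $K=W^2L+qW(N+1)$. Keep the same order, but give vertices weight 1 and edges weight $W$. Add a root preceding all edges and vertices, and add $K$ isolated items. All new items have weight $W$. Edges now have score $W$, and vertices have score $W(N+1)$. Let $m=KW+q$.

A clique, its $L$ edges, the root and $K-L-1$ isolated items form a feasible selection of choice $m^2-2K$.

Conversely, suppose that a feasible selection has at least this choice. Since $m^2-2K>(m-1)^2$, its weight is $m$. Counting modulo $W$ shows that it has at least $q$ vertices. By (4), it then has at most $L$ edges, so any $q$ of its vertices form a clique.

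*Claim 3.* Use the original graph and unit weights. Put $t=q+\binom q2$ and $M=t^2$. Add $M$ base items preceding every vertex, and let each vertex precede its incident edges. There are no other relations. Let $m=M+t$.

A selection without vertices has choice at most $M^2$. A feasible selection with $v\ge1$ vertices and $e$ edges contains all base items, so $v+e\le t$. Its choice is
$$M^2+2Me+\big((v+e)^2-4e\big).$$
The last term is the choice of its non-base part and lies in $[0,M]$. Hence choice at least $M^2+2M\binom q2$ is attainable exactly when $e\ge\binom q2$ is attainable. This forces $v\le q$, so it happens exactly when the graph has a $q$-clique. ∎

## 6 Conclusion

We have extended the maximum choice theorem of [1] in two directions. For arbitrary relations, a canonical selection replaces $T_k$ and retains its optimality and maximality. For transitive relations, sorting by $k$-Pareto optimality gives guarantees at every budget. It is optimal up to one block, it attains the sharp ratio $(r/(r+1))^2$ from $r$ fixed blocks, and it reaches an exact optimum with at most $2W-3$ exceptions for integer weights at most $W$.

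The exponent of the exact algorithm must grow with $W$ unless $\mathrm{FPT}=\mathrm W[1]$. Proposition 2 shows that the number of exceptions cannot be reduced, but a different algorithm might avoid enumerating them. The best possible exponent remains open.
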